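# A Short Proof of Near-Optimal KV-Cache Eviction, with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-value (KV) cache eviction saves memory in long-context inference at the price of perturbing the attention output. Zhang et al. (DropKV) proved that evicting the $k$ tokens with the smallest individual perturbations is optimal up to a factor $1/[c(1-\varepsilon)(1-k\varepsilon)]$. Their hypotheses are that the candidate tokens have attention weights at most $\varepsilon$ and that their value residuals satisfy a cone condition with constant $c$. We give a simpler proof. The perturbation caused by a set is a weighted sum of the perturbations caused by its members, and every weight lies between $1$ and $(1-\varepsilon)/(1-k\varepsilon)$. The guarantee then follows in one line, with the smaller factor $(1-\varepsilon)/[c(1-k\varepsilon)]$. A three-dimensional example shows that this factor is best possible for every $k\ge2$.

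## 1 Introduction

A transformer language model stores a key and a value for each token it has read, so its KV cache grows with the context. Eviction limits this growth by discarding tokens. One would like to discard the set that changes the attention output least, but finding that set is NP-hard [1, Appendix C.1].

A cheap alternative is to measure the effect of deleting each token alone and to evict the $k$ tokens with the smallest effects. The main theorem of Zhang et al. [1, Theorem 1] shows that this rule is near-optimal under a cone condition. Their proof, the only one we know of, removes the softmax denominators from the joint and individual perturbations, compares the resulting sums of residuals, and restores the denominators. These conversions can be skipped, because the joint perturbation is itself a positive combination of the individual ones.

**Contributions.**

- **A Simpler Proof:** We derive the theorem from the definition of attention with one identity, one bound on its coefficients, and one chain of inequalities. No external lemma is used (Appendix A.1).
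- **The Sharp Constant:** Under the same hypotheses, the proof improves the factor of [1] by $(1-\varepsilon)^2$ (Theorem 1). No further improvement is possible for $k\ge2$ (Proposition 1).

## 2 Background and Related Work

### 2.1 Attention and KV Cache

Fix a query $\boldsymbol q\in\mathbb R^d$ and a cache with key matrix $\boldsymbol K\in\mathbb R^{n\times d}$ and values $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb R^d$, where $n\ge2$. The attention weights, output and value residuals are

$$
\boldsymbol p=\mathrm{softmax}(\boldsymbol K\boldsymbol q/\sqrt d),\qquad \boldsymbol a=\sum_{i=1}^n p_i\boldsymbol v_i,\qquad \boldsymbol r_i=\boldsymbol a-\boldsymbol v_i .
$$

For $\mathcal J\subsetneq[n]$, put $P_{\mathcal J}=\sum_{j\in\mathcal J}p_j$. After $\mathcal J$ is evicted, the softmax runs over the remaining tokens, and the output is

$$
\boldsymbol a_{-\mathcal J}=\frac{\sum_{i\notin\mathcal J}p_i\boldsymbol v_i}{1-P_{\mathcal J}}. \tag{1}
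$$

All norms are Euclidean.

### 2.2 KV-Cache Eviction

H2O [2] and SnapKV [3] rank tokens by the attention they receive. Output-aware methods also use the values. CriticalKV [4] works with an upper bound on the output perturbation, AnDPro [5] with a convex relaxation, and CAOTE [6] with the exact perturbation caused by one token. The closed form for the perturbation caused by a set is known; see [1, Lemma 1], which credits [4, 5], and also [7, Lemma 2.1]. Our Lemma 1 rearranges that formula, which we rederive.

DropKV [1] is the closest work, and the problem and both assumptions below come from it. We also keep three steps of its proof: the triangle inequality, the comparison of score sums, and the projection onto the axis of the cone. The projection is the classical argument for the reverse triangle inequality of Diaz and Metcalf [8].

Other work studies how individual scores can mislead. Mirzanejad [9] shows that, without structural assumptions, ranking by exact single-deletion effects has unbounded approximation ratio for a downstream KL objective. In least squares, Hu et al. [10, §3.2] identify amplification and cancellation as two causes of non-additivity. They show that deleting $k$ identical samples of leverage $h$ has $(1-h)/(1-kh)$ times the summed effect of the single deletions. The same factor appears here with $h=\varepsilon$, and our tight example combines amplification with cancellation.

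## 3 Method

### 3.1 Attention-Output Perturbation

Write $\Delta(\mathcal J)=\boldsymbol a_{-\mathcal J}-\boldsymbol a$ for the perturbation caused by a set, and $\boldsymbol\delta_j=\Delta(\{j\})$ for that caused by one token. We express the first directly through the second.

**Lemma 1 (Superposition).** *Each $\boldsymbol\delta_j$ is a positive multiple of $\boldsymbol r_j$, and for every $\mathcal J\subsetneq[n]$,*

$$
\Delta(\mathcal J)=\sum_{j\in\mathcal J}\lambda_j(\mathcal J)\,\boldsymbol\delta_j,\qquad \lambda_j(\mathcal J):=\frac{1-p_j}{1-P_{\mathcal J}} .
$$

Every coefficient is at least $1$. Thus evicting a token together with others can lengthen its contribution but cannot shorten or rotate it. The proof is in Appendix A.1.

### 3.2 Combinatorial Objective and the Decoupled Proxy

Fix a candidate pool $\mathcal L\subseteq[n]$ and an integer $1\le k\le|\mathcal L|$ with $k<n$. Call the $k$-element subsets of $\mathcal L$ *feasible*. We compare

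$$
\mathcal J^*\in\operatorname*{arg\,min}_{\mathcal J\text{ feasible}}F(\mathcal J),\qquad F(\mathcal J):=\|\Delta(\mathcal J)\|, \tag{Exact}
$$

with

$$
\hat{\mathcal J}:=\text{the $k$ indices }j\in\mathcal L\text{ with the smallest scores }\|\boldsymbol\delta_j\|. \tag{Proxy}
$$

Ties may be broken arbitrarily.

## 4 Theoretical Guarantees

We use exactly the hypotheses of [1].

**Assumption 1 (Small Eviction Probabilities).** *For some $0<\varepsilon<1/k$, every $i\in\mathcal L$ has $p_i\le\varepsilon$.*

**Assumption 2 (Cone Condition).** *For some unit vector $\boldsymbol u$ and some $0<c\le1$, every $i\in\mathcal L$ has $\boldsymbol u^\top\boldsymbol r_i\ge c\|\boldsymbol r_i\|$.*

In the sum of Lemma 1, the first assumption limits how much each term is lengthened, and the second limits how much the terms cancel. The approximation factor is the product of these two losses.

**Theorem 1 (Near-Optimality).** *If Assumptions 1 and 2 hold, then*

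$$
F(\hat{\mathcal J})\le\frac{1-\varepsilon}{c(1-k\varepsilon)}\,F(\mathcal J^*).
$$

Since $1-\varepsilon\le1/(1-\varepsilon)$, this contains the bound $F(\hat{\mathcal J})\le F(\mathcal J^*)/[c(1-\varepsilon)(1-k\varepsilon)]$ of [1, Theorem 1]. The proof is in Appendix A.1.

**Comparison with the Earlier Proof.** The argument of [1] passes through three intermediate quantities,

$$
N(\mathcal J)=\Big\|\sum_{j\in\mathcal J}p_j\boldsymbol r_j\Big\|,\qquad S(\mathcal J)=\sum_{j\in\mathcal J}p_j\|\boldsymbol r_j\|,\qquad G(\mathcal J)=\sum_{j\in\mathcal J}\|\boldsymbol\delta_j\|.
$$

It goes from $F$ through $N$ and $S$ to $G$ on the set $\hat{\mathcal J}$, and back again on $\mathcal J^*$. Four estimates serve only to remove or restore a denominator:

$$
F\le \frac{N}{1-k\varepsilon},\qquad S\le G,\qquad G\le \frac{S}{1-\varepsilon},\qquad N\le F.
$$

Our proof uses neither $N$ nor $S$, and replaces these four estimates by the two-sided bound (2) on $\lambda_j(\mathcal J)$. This also explains the better constant. The denominators $1-p_j$ and $1-P_{\mathcal J}$ enter only through their ratio, and bounding them separately loses a factor $1-\varepsilon$ in each direction.

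**Tightness Analysis.** For $k=1$ the proxy is exact. For every larger $k$, Theorem 1 gives its worst-case ratio.

**Proposition 1 (Tightness).** *Fix $k\ge2$, $0<c\le1$ and $0<\varepsilon<1/k$. There are instances with $d=3$ satisfying Assumptions 1 and 2 for which $F(\hat{\mathcal J})/F(\mathcal J^*)$ is arbitrarily close to $(1-\varepsilon)/[c(1-k\varepsilon)]$.*

The construction is in Appendix A.2. It is not needed for Theorem 1.

## 5 Discussion and Limitation

Working directly with single-token perturbations shortens the proof of the DropKV guarantee and gives its exact constant. By Proposition 1, a better guarantee for this rule needs more information than $c$, $\varepsilon$ and $k$. Like [1, Theorem 1], our result concerns one query and the scores before pooling. The tight example is artificial, and the ratios measured on real models in [1] are far below the worst-case bound.

# Appendix

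## A Theoretical Analysis

### A.1 Main Proofs

**Proof of Lemma 1.** By (1),

$$
(1-P_{\mathcal J})\,\Delta(\mathcal J)=\Big(\boldsymbol a-\sum_{j\in\mathcal J}p_j\boldsymbol v_j\Big)-(1-P_{\mathcal J})\,\boldsymbol a=\sum_{j\in\mathcal J}p_j\boldsymbol r_j .
$$

For a single token this reads $(1-p_j)\boldsymbol\delta_j=p_j\boldsymbol r_j$, which gives the first claim. Substituting it into the last sum gives the second. ∎

**Proof of Theorem 1.** For feasible $\mathcal J$ and $j\in\mathcal J$, Assumption 1 gives

$$
1\;\le\;\lambda_j(\mathcal J)=1+\frac{P_{\mathcal J\setminus\{j\}}}{1-P_{\mathcal J}}\;\le\;1+\frac{(k-1)\varepsilon}{1-k\varepsilon}=\frac{1-\varepsilon}{1-k\varepsilon}=:\Lambda. \tag{2}
$$

Hence, by Lemma 1,

$$
\frac{F(\hat{\mathcal J})}{\Lambda}
\;\le\;\sum_{j\in\hat{\mathcal J}}\|\boldsymbol\delta_j\|
\;\le\;\sum_{j\in\mathcal J^*}\|\boldsymbol\delta_j\|
\;\le\;\frac{\boldsymbol u^\top\Delta(\mathcal J^*)}{c}
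\;\le\;\frac{F(\mathcal J^*)}{c}.
$$

The first step is the triangle inequality with $\lambda_j(\hat{\mathcal J})\le\Lambda$. The second is the choice of $\hat{\mathcal J}$. The third holds term by term, since $\lambda_j(\mathcal J^*)\ge1$ and $\boldsymbol\delta_j$, as a positive multiple of $\boldsymbol r_j$, satisfies $\boldsymbol u^\top\boldsymbol\delta_j\ge c\|\boldsymbol\delta_j\|$. The last holds because $\|\boldsymbol u\|=1$. ∎

### A.2 Tightness Analysis

**Proof of Proposition 1.** Let $n=2k+1$, $\mathcal A=\{1,\dots,k\}$, $\mathcal B=\{k+1,\dots,2k\}$ and $\mathcal L=\mathcal A\cup\mathcal B$. Put $\boldsymbol u=(1,0,0)$ and $s=\sqrt{1-c^2}$. For $0<\eta<\min\{\varepsilon,\,1/k-\varepsilon\}$, define

$$
\begin{aligned}
p_j&=\varepsilon, & \boldsymbol x_j&=\boldsymbol u &&(j\in\mathcal A),\\
p_j&=\eta, & \boldsymbol x_j&=(1+\eta)\big(c,\ s\cos\tfrac{2\pi j}{k},\ s\sin\tfrac{2\pi j}{k}\big) &&(j\in\mathcal B),
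\end{aligned}
$$

and $p_n=1-k\varepsilon-k\eta>0$. These are the softmax weights for the query $\boldsymbol u$ and the keys $\sqrt3\,(\log p_i)\,\boldsymbol u$. Choose the values

$$
\boldsymbol v_j=-\frac{1-p_j}{p_j}\,\boldsymbol x_j\quad(j\in\mathcal L),\qquad \boldsymbol v_n=-\frac1{p_n}\sum_{j\in\mathcal L}p_j\boldsymbol v_j .
$$

Then $\boldsymbol a=\boldsymbol 0$, so each $j\in\mathcal L$ has $\boldsymbol r_j=\frac{1-p_j}{p_j}\boldsymbol x_j$ and $\boldsymbol\delta_j=\boldsymbol x_j$. Both assumptions hold, because $p_j\le\varepsilon$ and $\boldsymbol u^\top\boldsymbol x_j\ge c\|\boldsymbol x_j\|$ on $\mathcal L$.

The scores equal $1$ on $\mathcal A$ and $1+\eta$ on $\mathcal B$, so $\hat{\mathcal J}=\mathcal A$. Since $k\ge2$, the $k$-th roots of unity sum to zero, and therefore $\sum_{j\in\mathcal B}\boldsymbol x_j=(1+\eta)kc\,\boldsymbol u$. Lemma 1 gives

$$
F(\mathcal A)=k\Lambda,\qquad F(\mathcal B)=\frac{1-\eta^2}{1-k\eta}\,kc .
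$$

By Theorem 1, $F(\mathcal J^*)>0$ and

$$
\frac{\Lambda}{c}\;\ge\;\frac{F(\hat{\mathcal J})}{F(\mathcal J^*)}\;\ge\;\frac{F(\mathcal A)}{F(\mathcal B)}=\frac{\Lambda}{c}\cdot\frac{1-k\eta}{1-\eta^2}.
$$

The right side tends to $\Lambda/c$ as $\eta\to0$. ∎
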